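\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\floatname{algorithm}{Auction}
\renewcommand\qedsymbol{$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{\tt Example}
\newcommand{\sm}{\setminus}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{The Cascade Auction:\\ An Ascending Vickrey Auction for Tiered Goods\\ with Quality-Dependent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many goods, carbon offsets among them, are sold in tiers of quality. Davis, Totschnig and Vetta gave an efficient ascending auction with VCG payments for such goods, assuming that each bidder has one known quality threshold and values all tiers above it equally. We remove this assumption. A bidder may have many needs, each for one item, and each with arbitrary private values that are non-decreasing in quality. When demand is reported need by need, our auction follows one ascending path of anonymous item prices, ends at the minimum Walrasian prices, allocates efficiently and charges VCG payments. It is ex-post incentive compatible and strongly polynomial in the number of needs and tiers. For nested concave valuations, which still contain the threshold model, ordinary reports of demanded bundles suffice, provided that a bidder may ask for more of a tier than is in stock. Two impossibility theorems show where these results end. If quality is only partially ordered, no ascending item-price auction reaches the VCG outcome in every market. With ordinary reports and at least two tiers, the same is true once the nested valuations are joined by any one other valuation that is strictly increasing up to a quantity cap and has diminishing returns to upgrades.
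\end{abstract}

\section{Introduction}

In an ascending auction the seller posts prices, the bidders say what they would buy, and the prices of scarce goods go up. We would like this process to end in the outcome of the Vickrey--Clarke--Groves (VCG) mechanism, which is efficient and rewards sincere bidding. With a single path of item prices this is possible for identical items~\cite{Aus04} and for unit-demand bidders~\cite{DGS86}, but not for general substitutes~\cite{GS00}.

Davis, Totschnig and Vetta~\cite{DTV26} recently gave such an auction for multi-unit bidders and goods that are ranked by quality. In their model, quality decides only whether an item is acceptable, and nobody will pay extra for a better acceptable item. We show that the ranking alone is enough. Our mechanism, the \emph{cascade auction}, lets a bidder attach a different private premium to every step in quality for every item that it wants. We also show that nothing weaker than a total ranking will do.

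\subsection{Background: Quality in Offset Markets}

The motivating application in~\cite{DTV26} is the voluntary market for carbon offsets, where tiers measure credibility. A single threshold describes a firm that has one standard to meet. It does not describe a firm that must cover some emissions with highly rated offsets and may cover the rest with cheaper ones. Nor does it describe a firm that discounts each offset by its own estimate of the risk that the offset proves worthless. The same issue arises for hotel rooms, seats and advertising positions, where buyers agree about which product is better and disagree about how much better it is. An efficient auction has to discover these differences.

\subsection{Background: Ascending Vickrey Auctions}

Ausubel's clinching auction~\cite{Aus04} reaches the VCG outcome for identical items and decreasing marginal values. Bikhchandani, de Vries, Schummer and Vohra~\cite{BDSV11} extend it to separable concave values over a known polymatroid. Peis and Rieken~\cite{PR24} simplify their analysis, Raach~\cite{Raa23} gives a polynomial-time version for polymatroids, and Goel, Mirrokni and Paes Leme~\cite{GMP15} treat budgets. The threshold model is a polymatroid model, as noted in~\cite{DTV26}. Once values depend on the tier, however, the seller must choose a matching between needs and items, and matchings do not form a matroid. So these results do not cover our model. Conversely, we do not treat general polymatroids.

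For unit-demand bidders, the auction of Demange, Gale and Sotomayor~\cite{DGS86} finds the minimum Walrasian prices, which are then the VCG payments. Gul and Stacchetti~\cite{GS00} find the minimum Walrasian prices for all gross substitutes valuations, but prove that no ascending path of item prices always reveals the VCG payments. Eickhoff et al.~\cite{EMPRV23} give a flow-based auction for truncated additive valuations and show that, already there, item prices need not match VCG payments.

The known ways around this obstacle change the format. Ausubel~\cite{Aus06} runs an additional price path for each bidder. De Vries, Schummer and Vohra~\cite{VSV07} and Mishra and Parkes~\cite{MP07} quote personalized bundle prices. Lahaie and Lubin~\cite{LL25} quote compact but still personalized and nonlinear prices; one of their applications is a product-mix auction for commonly ranked goods. Baranov~\cite{Bar18} keeps anonymous item prices and also asks bidders for value differences between bundles. The cascade auction uses one path of anonymous item prices and asks only about demand at the posted prices.

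\subsection{The Model}\label{sec:model}

The tiers are $1,\dots,L$, in increasing order of quality. Tier $t$ contains $q_t\ge1$ identical items, and $q=\sum_t q_t$. Receiving nothing is represented by tier $0$, which has unlimited supply and price $p_0=0$. All prices are non-negative. A \emph{bundle} is a vector $x\in\mathbb{Z}_{\ge0}^L$. We write $x_{\ge t}=\sum_{s\ge t}x_s$, and we write $x[k]$ for the tier of the $k$th best item in $x$, with $x[k]=0$ if there is no such item.

There are $n$ bidders with quasi-linear utilities. Bidder $i$ has a set $E_i$ of $K_i\ge 1$ \emph{needs}. A need $e$ can use one item, and has private real values
\[
0=a_e(0)\le a_e(1)\le\dots\le a_e(L).
\]
The value $v_i(x)$ is the largest total obtained by matching items of $x$ to needs in $E_i$. We call $v_i$ a \emph{tiered assignment valuation}; it is an assignment (or OXS~\cite{LLN06}) valuation that respects the quality order. Let $E=\bigcup_iE_i$ and $m=|E|$. Adding worthless needs does not change a valuation. Hence $K_i$ is merely a public upper bound, and we may assume $m\ge q$.

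An \emph{assignment} of a set $S\subseteq E$ is a map $\tau:S\to\{0,\dots,L\}$ that sends at most $q_t$ needs to each tier $t\ge1$. Its value is $\sum_{e\in S}a_e(\tau(e))$, and $W(S)$ denotes the optimal value. Thus $W(E)$ is the maximum welfare. If $\sigma$ is an optimal assignment of $E$, the VCG payment of bidder $i$ is
\begin{equation}\label{eq:vcg}
W(E\sm E_i)-\sum_{e\notin E_i}a_e(\sigma(e)).
\end{equation}

\paragraph{Nested valuations.} A valuation is \emph{nested} if it has the form
\[
v(x)=\sum_{t=1}^L\ \sum_{k=1}^{\min\{K,\,x_{\ge t}\}}u_t(k),
\qquad u_t(1)\ge\dots\ge u_t(K)\ge0 .
\]
That is, for each $t$ the bidder derives a concave benefit from its number of items of quality at least $t$. These are laminar concave functions~\cite{Mur03} whose laminar family is a chain. The model of~\cite{DTV26} is the case where each bidder has only one non-zero function $u_t$ and the seller knows which.

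A nested valuation is the tiered assignment valuation with needs $k=1,\dots,K$ and values $a_k(s)=\sum_{t=1}^s u_t(k)$. Indeed, a matching of $x$ serves at most $x_{\ge t}$ needs at tier $t$ or better, so its value is at most $v(x)$, and giving tier $x[k]$ to need $k$ attains $v(x)$.

\paragraph{Demand.} At prices $p$, the demand sets of a bidder and of a need are
\[
\cD_i(p)=\arg\max_{x\in\mathbb{Z}^L_{\ge0}}\{v_i(x)-p\cdot x\},
\qquad
D_e(p)=\arg\max_{0\le s\le L}\{a_e(s)-p_s\}.
\]
Let $U_e(p)$ be the second maximum. The first is then $\sum_{e\in E_i}U_e(p)$. Choosing a tier from $D_e(p)$ for each $e\in E_i$ produces a demanded bundle. Conversely, an optimal matching of a demanded bundle gives every $e\in E_i$ a tier in $D_e(p)$. We call reports about $\cD_i(p)$ \emph{ordinary} and reports about the sets $D_e(p)$ \emph{itemized}.

A bidder may demand more than $q_t$ items of tier $t$. Example~\ref{ex:cap} shows that this convention is necessary for our result on ordinary reports. It is immaterial when $K_i\le\min_tq_t$, since a bidder never has to name more than $K_i$ items.

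\subsection{Results and Overview}

\begin{theorem}\label{thm:main}
Suppose the bidders have tiered assignment valuations and make itemized reports. The cascade auction follows a single ascending path of anonymous item prices, and sincere bidding is an ex-post equilibrium. Under sincere bidding:
\begin{enumerate}
\item[(i)] the allocation is efficient, and the final prices are the minimum Walrasian prices;
\item[(ii)] every bidder is charged its VCG payment;
\item[(iii)] the clock stops at most $mL(L+1)/2$ times, and the seller performs a number of arithmetic operations polynomial in $m$ and $L$.
\end{enumerate}
For nested valuations, the same holds with ordinary reports.
\end{theorem}

So efficiency, VCG payments, incentive compatibility and polynomial running time, the four guarantees of~\cite{DTV26}, extend to private and quality-dependent values. Ties are allowed. One feature of clinching is lost, in that items and payments are settled only when the auction ends.

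Section~\ref{sec:clinching} explains why the tiered clinching auction does not extend directly. Section~\ref{sec:auction} defines the cascade auction. It also gives a single-clock variant with the same VCG and incentive guarantees, in which a nested bidder reports just one quantity at a time, although the final prices need not clear the market. Section~\ref{sec:structure} contains the exchange lemma on which both auctions rest. Efficiency, payments and incentives are treated in Sections~\ref{sec:efficient}, \ref{sec:vcg} and~\ref{sec:incentives}. Section~\ref{sec:limits} proves the two impossibility theorems.

\section{The Tiered Clinching Auction and Its Common Price}\label{sec:clinching}

The auction of~\cite{DTV26} posts the same price for all tiers. For each $t$ it watches the submarket formed by the items of tiers $1,\dots,t$ and the bidders whose thresholds lie in that range. A bidder clinches when its rivals in a submarket no longer demand all that remains there. A common price is adequate because each unit of demand is described by one private number. It ceases to be adequate when quality has value.

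\begin{example}
\ \\ $\blacktriangleright$
Take two tiers with one item each, and two bidders with one need each. Let their values $(a_e(1),a_e(2))$ be $(1,3)$ and $(2,3)$. Efficiency requires that the first bidder receive tier $2$. Yet the two demand sets coincide whenever $p_1=p_2$, so a common price cannot tell the bidders apart.
\hfill$\blacktriangleleft$
\end{example}

We must therefore let prices differ. Finding Walrasian prices is then a standard task. The difficulty is that~\eqref{eq:vcg} also depends on the $n$ markets in which one bidder is absent, and a need may receive a different tier in each. One ascending path has to reveal all the relevant values. The seller could learn every value by raising the prices one at a time, from the top tier down, until nobody wants anything, but that would be a sealed-bid auction in disguise. We will see that no price has to pass its lowest market-clearing level.

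\section{The Cascade Auction Mechanism}\label{sec:auction}

Initially all tiers are free and every need is provisionally placed in tier $L$. The auction runs in phases $t=L,L-1,\dots,1$. Phase $t$ removes the excess demand from tier $t$, using the still free tier $t-1$ as an overflow.

For each need $e$ the seller stores its current tier $\sigma(e)$ and a \emph{balance} $b_e$, initially zero. The balance measures the value that $e$ has given up relative to the top tier. There are two bookkeeping operations.
\begin{itemize}
\item $\textsc{Move}(e,s)$ adds $p_{\sigma(e)}-p_s$ to $b_e$ and then sets $\sigma(e)=s$.
\item $\textsc{Record}(t)$ stores the set $A_t=\sigma^{-1}(t)$, and stores $c_e(t)=b_e$ for each $e\in A_t$.
\end{itemize}
An assignment $\tau$ of $S$ is \emph{recorded} if $e\in A_{\tau(e)}$ for all $e\in S$. Define
\[
C(S)=\min\Big\{\sum_{e\in S}c_e(\tau(e)) : \tau \text{ is a recorded assignment of } S\Big\}.
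\]
Corollary~\ref{cor:recorded} will show that a recorded assignment always exists. At the end, bidder $i$ receives one item of tier $\sigma(e)$ for each $e\in E_i$ and pays
\begin{equation}\label{eq:pay}
\pi_i=\sum_{e\notin E_i}b_e-C(E\sm E_i).
\end{equation}

\subsection{The Market-Clearing Cascade}

Auction~\ref{alg:main} gives the details. Within a phase, prices are raised along an alternating tree, as in the Hungarian method~\cite{Kuh55} and the auction of Demange et al.~\cite{DGS86}. What matters for the payments is the order of the phases and the records taken between them.

\begin{algorithm}[ht]
\caption{The Cascade Auction}\label{alg:main}
\begin{algorithmic}[1]
\State Set $p=0$, and set $\sigma(e)=L$, $b_e=0$ for all $e\in E$. \textsc{Record}$(L)$.
\For{$t=L,\dots,1$}
 \While{$|\sigma^{-1}(t)|>q_t$}
  \State $R\gets\{t\}$
  \While{$t-1\notin R$}
   \State Raise the prices of the tiers in $R$ at a common speed, until
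   \State \quad a need $e$ with $\sigma(e)\in R$ signals a tier $s\in\{t-1,\dots,L\}\sm R$.
   \State $e_s\gets e$ and $R\gets R\cup\{s\}$
  \EndWhile
  \State Follow the pointers $s\mapsto\sigma(e_s)$ from $t-1$ back to $t$.
  \State \textsc{Move}$(e_s,s)$ for every tier $s\ne t$ on this path.
 \EndWhile
 \State \textsc{Record}$(t-1)$
\EndFor
\State Allocate according to $\sigma$ and charge the payments~\eqref{eq:pay}.
\end{algorithmic}
\end{algorithm}

A bidder is \emph{sincere} if each of its needs $e$ that is entitled to signal does so as soon as a permitted tier belongs to $D_e(p)$, and signals such a tier. A signal may arrive before the prices have moved. Among simultaneous signals, Auction~\ref{alg:main} accepts one by a fixed rule. If the bidders let a clock run forever, there is no trade and no payment.

\begin{example}
\ \\ $\blacktriangleright$
Let $q_1=2$ and $q_2=1$. Red has two needs, and three other bidders have one each. The table shows their values and the records that the auction produces.
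\begin{center}
\begin{tabular}{l|cc|ccc|cc}
Need & $a_e(1)$ & $a_e(2)$ & $c_e(2)$ & $c_e(1)$ & $c_e(0)$ & final $\sigma(e)$ & final $b_e$\\ \hline
Red 1 & 9 & 13 & 0 & 4 & -- & 2 & 0\\
Red 2 & 7 & 8 & 0 & 1 & -- & 1 & 1\\
Blue & 5 & 7 & 0 & 2 & -- & 1 & 2\\
Green & 1 & 7 & 0 & -- & 7 & 0 & 7\\
White & 2 & 2 & 0 & 0 & 2 & 0 & 2
\end{tabular}
\end{center}
In phase $2$, White, Red 2, Blue and Red 1 move to tier $1$ at $p_2=0,1,2,4$ respectively. Phase $1$ starts at $p=(0,4)$. Red 1 is indifferent between the tiers and signals tier $2$, so both prices rise. At $(2,6)$ White moves to tier $0$. Red 1 signals again, and at $(3,7)$ Green signals tier $0$. Green leaves, Red 1 takes its place, and the market clears.

The balances of Red's rivals add up to $11$. Their cheapest recorded assignment puts Green in tier $2$ and the other two in tier $1$, at cost $2$. So Red pays $9$, although the posted price of its bundle is $10$. Similarly, Blue pays $10-7=3$. The seller never learns Green's value for tier $1$, or what the winners' bundles are worth to them.
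\hfill$\blacktriangleleft$
\end{example}

\subsection{The Single-Clock Cascade}

Auction~\ref{alg:single} is simpler. Each phase has one clock, namely the premium for quality at least $t$, and the only decision of a need is when to stop paying that premium. Here all simultaneous signals, including those at the start of a phase, are processed before the stopping rule is tested.

\begin{algorithm}[ht]
\caption{The Single-Clock Cascade Auction}\label{alg:single}
\begin{algorithmic}[1]
\State Set $p=0$, and set $\sigma(e)=L$, $b_e=0$ for all $e\in E$. \textsc{Record}$(L)$.
\For{$t=L,\dots,1$}
 \State Raise the prices of the tiers in $R=\{t,\dots,L\}$ at a common speed until $|\sigma^{-1}(t)|\le q_t$;
 \State \quad whenever a need $e$ with $\sigma(e)\in R$ signals tier $t-1$, \textsc{Move}$(e,t-1)$.
 \State \textsc{Record}$(t-1)$
\EndFor
\State Replace $\sigma$ by a recorded assignment attaining $C(E)$, and set $b_e=c_e(\sigma(e))$ for all $e$.
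\State Allocate according to $\sigma$ and charge the payments~\eqref{eq:pay}.
\end{algorithmic}
\end{algorithm}

The two auctions share the following invariants.

\begin{lemma}\label{lem:inv}
The following hold in both auctions.
\begin{enumerate}
\item[(a)] However the bidders behave, when $\textsc{Record}(t)$ is executed every need is in a tier $s\ge t$, and every tier $s>t$ holds at most $q_s$ needs. In Auction~\ref{alg:main}, each tier $s$ holds exactly $q_s$ needs from the end of phase $s$ onwards, and the clock stops at most $mL(L+1)/2$ times.
\item[(b)] If $e$ belongs to a sincere bidder then, however the others behave, throughout the phases
\[
\sigma(e)\in D_e(p)\qquad\text{and}\qquad b_e=a_e(L)-a_e(\sigma(e)).
\]
\item[(c)] If all bidders are sincere, the auction terminates.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In phase $t$ no need moves below $t-1$. In Auction~\ref{alg:single}, tier $s$ holds at most $q_s$ needs at the end of phase $s$, and in later phases it only loses needs.

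In Auction~\ref{alg:main}, tier $\sigma(e_s)$ enters $R$ before $s$ does. The pointers therefore lead from $t-1$ to $t$ through distinct tiers. Taken together, the moves along this path lower the count of tier $t$ by one, raise that of $t-1$ by one, and leave all other counts unchanged. By induction, phase $t$ starts with $m-\sum_{s>t}q_s\ge q_t$ needs in tier $t$ and ends with exactly $q_t$. It uses at most $m$ paths, and each is found after at most $L-t+1$ signals. Summing over $t$ gives the bound.

(b) Both statements hold initially, as $a_e$ is non-decreasing. During phase $t$ the tiers $0,\dots,t-1$ are free, so
\begin{equation}\label{eq:free}
\text{if $D_e(p)$ contains a tier below $t$, then it contains $t-1$.}
\end{equation}
Suppose the prices in $R$ rise. If $\sigma(e)\notin R$, then $\sigma(e)$ remains demanded. If $\sigma(e)\in R$, comparisons within $R$ do not change. By~\eqref{eq:free} and sincerity, the clock stops no later than the first moment at which a tier outside $R$ is demanded. So $\sigma(e)$ again remains demanded.

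Now suppose $e$ is moved from $r$ to $s$. Both tiers were demanded when $e$ gave the corresponding signal, and $p_r-p_s$ has not changed since, because any intervening increase applied to both. Hence $a_e(r)-p_r=a_e(s)-p_s$ at the time of the move. It follows that $s\in D_e(p)$, and the new balance is $a_e(L)-a_e(r)+p_r-p_s=a_e(L)-a_e(s)$.

(c) While a clock runs in phase $t$, tier $t$ holds a need and $p_t$ is rising. That need signals eventually, unless another does first. The number of stops is finite, by (a) in Auction~\ref{alg:main}, and because each need moves at most once per phase in Auction~\ref{alg:single}.
\end{proof}

\subsection{Ordinary Reports Suffice for Nested Valuations}

For a nested bidder, the $k$th best item of a demanded bundle tells us what need $k$ wants. The proof is a monotone comparative statics argument in the manner of Topkis~\cite{Top78}.

\begin{lemma}\label{lem:nested}
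Let bidder $i$ have a nested valuation with needs $1,\dots,K$. For every $p$ and $k$,
\[
D_k(p)=\{x[k]:x\in\cD_i(p)\}.
\]
Moreover, $\min D_k(p)$ is non-increasing in $k$.
\end{lemma}

\begin{proof}
Giving $x[k]$ to need $k$ is an optimal matching of $x$. So $x\in\cD_i(p)$ implies $x[k]\in D_k(p)$.

Next, let $j<k$, and suppose that $r\in D_j(p)$ and $s\in D_k(p)$ with $r<s$. Since each $u_t$ is non-increasing,
\[
p_s-p_r\ \ge\ a_j(s)-a_j(r)\ \ge\ a_k(s)-a_k(r)\ \ge\ p_s-p_r .
\]
Equality holds throughout, so $s\in D_j(p)$ and $r\in D_k(p)$. Consequently both $\max D_k(p)$ and $\min D_k(p)$ are non-increasing in $k$.

Finally, take any $s\in D_k(p)$. Choose tier $\max D_j(p)$ for each $j<k$, tier $s$ for $k$, and tier $\min D_j(p)$ for each $j>k$. These tiers form a non-increasing sequence, so they define a demanded bundle $x$ with $x[k]=s$.
\end{proof}

In Auction~\ref{alg:main}, a nested bidder can therefore signal tier $s$ for need $k$ by naming a demanded bundle with $x[k]=s$. Equivalently, a seller who sees $\cD_i(p)$ can generate all the signals itself.

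In phase $t$ of Auction~\ref{alg:single}, it is enough for the bidder to report the single quantity
\[
y_i=\min\{x_{\ge t}:x\in\cD_i(p)\}.
\]
By Lemma~\ref{lem:nested}, the needs with $\min D_k(p)\ge t$ are exactly $k=1,\dots,y_i$. By~\eqref{eq:free}, the remaining needs are exactly those that demand tier $t-1$.

\section{Efficient Allocations in Tiered Markets}\label{sec:structure}

The records omit many pairs of a need and a tier. We now show that the omitted pairs are never required, whichever needs take part in the market. Informally, a need that paid for a better tier while tier $t$ was free does not have to settle for tier $t$ when competitors leave.

\begin{lemma}\label{lem:exchange}
Let $S\subseteq E$. Suppose that for each $t\in\{0,\dots,L\}$ there are prices $p^t$ and a map $\sigma_t:S\to\{t,\dots,L\}$ such that
\[
\sigma_t(e)\in D_e(p^t)\ \text{ for all } e\in S,
\qquad
|\sigma_t^{-1}(s)|\le q_s\ \text{ for all } s>t .
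\]
Then $S$ has an optimal assignment $\tau$ in which $\tau(e)=t$ implies $\sigma_t(e)=t$.
\end{lemma}

\begin{proof}
Call an assignment \emph{packed} if every tier above an occupied tier is full. Here tier $0$ counts as occupied if some need is sent to it. Moving a need up to a spare item loses no value, so some optimal assignment $\tau$ is packed. We modify $\tau$ without changing the number of needs in any tier, so it stays packed.

Say that $e$ is \emph{misplaced in tier $t$} if $\tau(e)=t$ and $\sigma_t(e)>t$. Let $t$ be the lowest tier with a misplaced need, and let $e$ be such a need. Form a directed multigraph on $\{t,\dots,L\}$ with one arc $\tau(f)\to\sigma_t(f)$ for $f=e$ and for every $f\in S$ with $\tau(f)>t$. Loops are allowed. As $\tau$ is packed, every vertex $s>t$ has out-degree exactly $q_s$. By hypothesis, its in-degree is at most $q_s$.

Start a walk with the arc of $e$, and continue along unused arcs until it returns to $t$. The degree bounds ensure that the walk cannot get stuck at a vertex $s>t$, so it does return. Let $F$ be the set of needs whose arcs it uses, and reassign each $f\in F$ to $\sigma_t(f)$. Since the walk is closed, every tier keeps its number of needs. The change in value is
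\[
\sum_{f\in F}\big(a_f(\sigma_t(f))-a_f(\tau(f))\big)
\ \ge\ \sum_{f\in F}\big(p^t_{\sigma_t(f)}-p^t_{\tau(f)}\big)\ =\ 0,
\]
where the inequality uses $\sigma_t(f)\in D_f(p^t)$. So the new assignment is optimal.

The tiers below $t$ are untouched. In tier $t$, the need $e$ has been replaced by the need $f$ on the last arc, and $\sigma_t(f)=t$. Thus tier $t$ has one fewer misplaced need. Repeating this step clears the tiers of misplaced needs one after another, from the bottom up.
\end{proof}

\begin{corollary}\label{cor:recorded}
Suppose that all phases of either auction have been completed. Then every $S\subseteq E$ has a recorded assignment. If all needs in $S$ belong to sincere bidders, then
\[
C(S)=\sum_{e\in S}a_e(L)-W(S),
\]
and every recorded assignment that attains $C(S)$ is optimal for $S$.
\end{corollary}

\begin{proof}
Let $p^t$ be the price vector at the time of $\textsc{Record}(t)$, and let $\sigma_t$ be the restriction of $\sigma$ to $S$ at that time. For $e\in S$, the condition $\sigma_t(e)=t$ says that $e\in A_t$. By Lemma~\ref{lem:inv}(a), the maps $\sigma_t$ satisfy the range and counting conditions of Lemma~\ref{lem:exchange}. If we replace all values and prices by zero, the demand condition holds trivially, and the lemma gives a recorded assignment.

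If the needs in $S$ belong to sincere bidders, Lemma~\ref{lem:inv}(b) gives the demand condition for the true values and the prices $p^t$. So some recorded assignment has value $W(S)$. The same part of that lemma gives $c_e(t)=a_e(L)-a_e(t)$ for $e\in A_t\cap S$. Hence the cost of any recorded assignment is $\sum_{e\in S}a_e(L)$ minus its value.
\end{proof}

\section{The Cascade Auction is Efficient}\label{sec:efficient}

A price vector is \emph{Walrasian} if all the items can be allocated so that every bidder receives a demanded bundle.

\begin{theorem}\label{thm:eff}
Under sincere bidding, both auctions allocate efficiently. The final price vector of Auction~\ref{alg:main} is Walrasian, and it is coordinatewise at most every Walrasian price vector.
\end{theorem}

\begin{proof}
For Auction~\ref{alg:single}, apply Corollary~\ref{cor:recorded} with $S=E$.

At the end of Auction~\ref{alg:main}, every tier is exactly full and every need holds a demanded tier, by Lemma~\ref{lem:inv}. So the final vector $p$ is Walrasian. The allocation is efficient because every assignment $\tau$ of $E$ satisfies
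\[
\sum_e a_e(\tau(e))\le\sum_eU_e(p)+\sum_sq_sp_s=\sum_ea_e(\sigma(e)).
\]

For minimality we adapt the argument of~\cite{DGS86}. Let $p^*$ be Walrasian. Then there is an assignment $\tau^*$ with $\tau^*(e)\in D_e(p^*)$ for all $e$. Suppose some price passes its value in $p^*$. Then there is a moment, say in phase $t$, at which $p\le p^*$, the set $B=\{s\in R:p_s=p_s^*\}$ is non-empty, and the prices in $R$ go on to rise by a positive amount. Nobody signals at this moment, so by~\eqref{eq:free} we have $D_e(p)\subseteq R$ whenever $\sigma(e)\in R$.

Let $F$ be the set of needs $e$ with $\sigma(e)\in R$ and $D_e(p)\cap B\neq\emptyset$. For $e\in F$ we have $U_e(p^*)=U_e(p)$, as $p^*\ge p$ with equality on $B$. Any $s\in D_e(p^*)$ therefore satisfies $p_s=p^*_s$ and $s\in D_e(p)\subseteq R$. Thus $\tau^*$ sends all of $F$ into $B$.

On the other hand, $F$ contains every need that is currently placed in $B$. There are at least $\sum_{s\in B}q_s$ of these, and strictly more if $t\in B$. If $t\notin B$, let $s$ be the first tier of $B$ to have entered $R$. The need $e_s$ is placed in $R\sm B$. It still demands $s$, because the prices of $s$ and $\sigma(e_s)$ have risen together since its signal. So $e_s$ is a further member of $F$. In both cases $|F|>\sum_{s\in B}q_s$, contradicting the feasibility of $\tau^*$.
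\end{proof}

\section{VCG Payments}\label{sec:vcg}

We evaluate a bidder's payment without assuming that this bidder is sincere, since the next section requires that generality.

\begin{lemma}\label{lem:pay}
Suppose that every bidder other than $i$ is sincere, and that either auction ends with the assignment $\sigma$. Then
\[
\pi_i=W(E\sm E_i)-\sum_{e\notin E_i}a_e(\sigma(e)).
\]
\end{lemma}

\begin{proof}
For $e\notin E_i$ the final balance is $a_e(L)-a_e(\sigma(e))$. This follows from Lemma~\ref{lem:inv}(b), applied at the end of Auction~\ref{alg:main}, or at the time of $\textsc{Record}(\sigma(e))$ in Auction~\ref{alg:single}. By Corollary~\ref{cor:recorded},
\[
C(E\sm E_i)=\sum_{e\notin E_i}a_e(L)-W(E\sm E_i).
\]
Substituting into~\eqref{eq:pay}, the terms $a_e(L)$ cancel.
\end{proof}

\begin{theorem}\label{thm:vcg}
Under sincere bidding, both auctions charge VCG payments, using a number of arithmetic operations polynomial in $m$ and $L$. If the needs form $d$ groups, each consisting of identical needs of one bidder and bidding as a block, then Auction~\ref{alg:single} stops at most $dL$ times and uses a number of operations polynomial in $d$ and $L$, whatever the quantities.
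\end{theorem}

\begin{proof}
The final assignment is optimal by Theorem~\ref{thm:eff}, so Lemma~\ref{lem:pay} gives the payments~\eqref{eq:vcg}. The stops of Auction~\ref{alg:main} were counted in Lemma~\ref{lem:inv}. In Auction~\ref{alg:single}, identical needs move together and at most once per phase, so there are at most $dL\le mL$ stops. The seller keeps one balance and one set of records for each block of a bidder's needs that share a history.

It remains to compute at most $n+1$ values $C(S)$. Each is a transportation problem with $L+1$ sinks and at most $m$ sources, or at most $d$ sources in the grouped case. Minimum-cost flow problems with integral supplies and capacities have integral optima that can be found in strongly polynomial time~\cite{Orl93}.
\end{proof}

Corollary~\ref{cor:recorded} applies to every set $S$. The records of one sincere run thus determine a VCG outcome for every subset of the bidders. If a winner withdraws, for instance, the seller can recompute the outcome with no further bidding.

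\section{Incentives in the Cascade Auction}\label{sec:incentives}

Sincere bidding is an \emph{ex-post equilibrium} if, for every profile of valuations, it is a best response to sincere bidding by the others. We allow every deviation, including signals that are consistent with no valuation. Given Lemma~\ref{lem:pay}, the usual VCG argument applies.

\begin{theorem}\label{thm:ic}
In both auctions, sincere bidding is an ex-post equilibrium, and it gives every bidder non-negative utility.
\end{theorem}

\begin{proof}
Let the bidders other than $i$ be sincere. Suppose the auction ends with assignment $\sigma$ and gives bundle $x$ to bidder $i$. By Lemma~\ref{lem:pay}, the utility of $i$ is
\[
v_i(x)+\sum_{e\notin E_i}a_e(\sigma(e))-W(E\sm E_i)\ \le\ W(E)-W(E\sm E_i).
\]
By Theorem~\ref{thm:eff}, sincere bidding attains this bound. The bound is non-negative, so the bidder also gains nothing by preventing termination.
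\end{proof}

Theorem~\ref{thm:main} now follows from Theorems~\ref{thm:eff}, \ref{thm:vcg} and~\ref{thm:ic}, together with Lemmas~\ref{lem:inv} and~\ref{lem:nested}.

\section{The Limits of Ascending Auctions for Tiered Goods}\label{sec:limits}

For the negative results we use a permissive definition. An \emph{ascending auction} associates with each profile of valuations an outcome and a set $P$ of non-negative item price vectors, any two of which are comparable coordinatewise. If a second profile has the same demand sets at every vector in $P$, it must receive the same outcome. The demand sets in question are the sets $\cD_i(p)$ for ordinary reports, and also the sets $D_e(p)$ for itemized reports. We do not ask that prices clear the market, and we do not limit computation.

The method is that of Gul and Stacchetti~\cite{GS00}: we find values that affect the VCG payments but can be observed only at incomparable prices. We repeatedly use one observation. If the values of some options are lowered, and none of these options was demanded at $p$, then the demand set at $p$ does not change.

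\subsection{Quality Must Be Totally Ordered}

Replace the tiers by a finite set of \emph{grades} with a partial order $\preceq$. This might describe offsets rated on two separate criteria. The values of a need are non-negative and non-decreasing with respect to $\preceq$.

\begin{theorem}\label{thm:order}
An ascending auction with itemized reports can produce a VCG outcome for all supplies and all bidders with such needs if and only if $\preceq$ is a total order.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For necessity, let $f$ and $g$ be incomparable grades. Supply two items of each grade. For each grade $h$, create a \emph{blocker} with two needs, each worth $100$ on the grades $\succeq h$ and zero elsewhere. Add two bidders with one need each. The first has value $10$ on the grades $\succeq g$, value $\alpha$ on the other grades $\succeq f$, and zero elsewhere. The second has value $10$ on the grades $\succeq f$, value $\beta$ on the other grades $\succeq g$, and zero elsewhere. Here $\alpha,\beta\in\{0,1\}$.

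An efficient allocation satisfies all the needs of the blockers, and this uses every item. Without blocker $f$, an efficient allocation still satisfies the other blockers. The blockers $h\not\preceq f$ can use only grades $\not\preceq f$, and they exhaust those grades. The best that the two small bidders can obtain is therefore one item of grade $f$ each, and this is feasible. Hence the VCG payment of blocker $f$ is $10+\alpha$. By symmetry, blocker $g$ pays $10+\beta$.

Consider the set $P$ for $\alpha=\beta=1$. It must contain a vector $p$ that distinguishes $\alpha=1$ from $\alpha=0$. At $p$, the first small bidder demands a grade worth $1$ to it. So some grade $\succeq f$ costs at most $1$, and every grade $\succeq g$ costs at least $9$. Likewise, $P$ contains a vector $p'$ at which some grade $\succeq g$ costs at most $1$ and every grade $\succeq f$ costs at least $9$. The vectors $p$ and $p'$ are incomparable, a contradiction.
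\end{proof}

\subsection{Nested Valuations Are Maximal for Ordinary Reports}

We return to tiers. Consider a valuation that depends only on the $K$ best items, say $v(x)=\varphi(x[1],\dots,x[K])$ with $\varphi(0,\dots,0)=0$. It is \emph{strictly increasing} if raising an entry of a non-increasing $K$-tuple, so that the tuple stays non-increasing, always strictly increases $\varphi$. Let $w(t,k)$ be the tuple with $k$ entries $t$ followed by $K-k$ entries $t-1$. We say that $v$ has \emph{diminishing returns to upgrades} if $\varphi(w(t,k))$ is concave in $k$ for every $t\ge1$. This holds whenever $v$ extends to a concave function, and in particular for strong substitutes valuations~\cite{MS09}.

\begin{theorem}\label{thm:maximal}
Let $L\ge2$. Let $v$ depend only on the $K$ best items, be strictly increasing, and have diminishing returns to upgrades. If $v$ is not nested, then there are supplies for which no ascending auction with ordinary reports produces a VCG outcome on all profiles of $2L$ valuations that are each nested or equal to $v$.
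\end{theorem}

\begin{proof}
We construct a nested valuation $v'$ that imitates $v$. We then build a market in which the seller has to distinguish the two, and show that the other bidders prevent it from doing so.

\emph{The imitation.} Let $v'$ be the nested valuation with $u_t(k)=\varphi(w(t,k))-\varphi(w(t,k-1))$. By telescoping, $v$ and $v'$ agree on every bundle whose $K$ best tiers form a tuple $w(t,k)$. In particular, they have the same maximum $V=\varphi(L,\dots,L)$. As $v$ is not nested, some bundle $x^*$ of at most $K$ items has $v(x^*)\ne v'(x^*)$. Let $\delta>0$ be the least gain in $\varphi$ from raising one entry. Every $u_t(k)$ is at least $\delta$, so raising an entry gains at least $\delta$ under $v'$ as well. Put $\epsilon=\delta/2$ and $M=V+\delta$.

\emph{The market.} One \emph{special bidder} has valuation $v$ or $v'$. For $t=1,\dots,L-1$, \emph{decoy} $t$ has a single need. It is worth $0$ below tier $t$, $\alpha_t\in\{0,\epsilon\}$ in tier $t$, and $(s-t)M$ in each tier $s>t$. Call these $L$ bidders \emph{small}.

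For $t<L$, let the bundle $z^t$ consist of $K+L$ items of tier $t$. Let $z^L$ consist of $x^*$ and $L-1$ further items of tier $L$. The supply is $z^1+\dots+z^L$. For $t=1,\dots,L$, \emph{blocker} $t$ has the nested valuation
\[
x\mapsto H\sum_{s=1}^L\min\{x_{\ge s},\,z^t_{\ge s}\},
\]
where $H$ exceeds the sum of the maximum values of the small bidders.

\emph{The payments.} In an efficient allocation every blocker obtains its maximum value, and nothing is left for the small bidders. If blocker $t$ is absent, the remaining blockers still obtain their maximum values. The bundle $y$ that they leave then satisfies $y_{\ge s}\le z^t_{\ge s}$ for all $s$, and $y=z^t$ is possible. The small bidders weakly prefer more and better items. So the VCG payment of blocker $t$ is the maximum welfare of the small bidders from $z^t$.

For $t<L$ there are enough items in $z^t$ for all the small bidders. When the special bidder has valuation $v$, the payment is
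\[
\varphi(t,\dots,t)+\sum_{r=1}^{t-1}(t-r)M+\alpha_t .
\]
For $t=L$, a decoy without an item of tier $L$ loses at least $M-\epsilon>V$. Each decoy therefore receives such an item, which leaves $x^*$ for the special bidder. The payment is $\sum_{r=1}^{L-1}(L-r)M$ plus $v(x^*)$ or $v'(x^*)$, as the case may be.

\emph{The price path.} Consider the set $P$ when the special bidder has valuation $v$ and every $\alpha_t$ equals $\epsilon$. Lowering $\alpha_t$ to zero changes a VCG payment. So for each $t<L$ there is a vector $p^t\in P$ at which decoy $t$ demands a bundle whose best item is in tier $t$. This implies
\[
p^t_t\le\epsilon\qquad\text{and}\qquad p^t_s\ge M-\epsilon>V\quad\text{for all } s>t .
\]
Take any $p\in P$. Let $t$ be the least index below $L$ with $p_t>\epsilon$, and let $t=L$ if there is none. If $t<L$, then $p_t>p^t_t$, and comparability gives $p\ge p^t$. In either case, the tiers below $t$ cost at most $\epsilon$ and the tiers above $t$ cost more than $V$.

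Let $x$ be demanded at $p$ under $v$ or under $v'$. It contains no item above tier $t$. If $x[k]<t-1$ for some $k\le K$, take the least such $k$. Raising this entry to $t-1$, by exchanging or adding an item, gains at least $\delta$ and costs at most $\epsilon$, which is impossible. So the $K$ best tiers of $x$ form a tuple $w(t,j)$ for some $j$. Since $v$ and $v'$ agree on all such bundles, they have the same demand set at $p$.

Replacing $v$ by $v'$ thus changes no demand set on $P$. But it changes the VCG payment of blocker $L$, a contradiction.
\end{proof}

In particular, Theorem~\ref{thm:main} cannot dispense with itemized reports for general tiered assignment valuations.

\begin{example}
\ \\ $\blacktriangleright$
Let $L=K=2$, and take one bidder whose needs have values $(1,3)$ and $(2,3)$. On the tuples $(1,0)$, $(1,1)$, $(2,0)$, $(2,1)$, $(2,2)$ the function $\varphi$ equals $2,3,3,5,6$. It is strictly increasing, and $u_1=u_2=(2,1)$, so it has diminishing returns to upgrades. A nested valuation with these marginals would give the tuple $(2,0)$ the value $4$. So this valuation is not nested, and Theorem~\ref{thm:maximal} applies.
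\hfill$\blacktriangleleft$
\end{example}

Our last example justifies the convention on demand from Section~\ref{sec:model}. If ordinary reports are confined to bundles that are in stock, then an ascending auction may be unable to reach the VCG outcome even for nested valuations.

\begin{example}\label{ex:cap}
\ \\ $\blacktriangleright$
Let $q_1=q_2=2$, and suppose that bidders optimize only over bundles $x\le(2,2)$. A blocker has two needs with values $(0,1000)$. Two bidders have one need each, with values $(\alpha,100)$ and $(20,20)$. A fourth bidder is nested, with $u_1=(30,30,10-\gamma)$ and $u_2=(5+\gamma,0,0)$. Here $\alpha,\gamma\in\{0,1\}$. In the VCG outcome, the blocker wins both items of tier $2$ and pays $125+\gamma$, while the fourth bidder wins both items of tier $1$ and pays $20+\alpha$.

Let $\alpha=\gamma=1$. Ruling out $\alpha=0$ requires prices with $p_1\le1$ and $p_2\ge99$. Among the permitted bundles, changing $\gamma$ to $0$ affects only those with $x_2\ge1$ and $x_1+x_2\le2$, whose values it lowers. Ruling out $\gamma=0$ thus requires prices at which the fourth bidder demands such a bundle. That bundle is worth at most $66$, and it has room for another item of tier $1$, which would add at least $9$. Hence $p_1\ge9$ and $p_2\le66$. No ascending path contains price vectors of both kinds.
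\hfill$\blacktriangleleft$
\end{example}

\end{document}
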